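# Universal optimality and strong consistency of intrinsic local linear Fréchet curve prediction in manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic local linear Fréchet curve predictor of Ruiz-Medina and Torres-Signes is studied on an arbitrary compact Riemannian manifold of dimension $d$. Its asymptotic optimality, known under smooth densities, is proved in mean square for every distribution of the curves. The consistency of its empirical version, left open by those authors, is established almost surely. It suffices that the bivariate process be stationary and ergodic, and that the remote past of the regressor does not confine it to a null set. No density, smoothness, curvature, uniqueness or mixing-rate condition is required, and the weights are not modified. The bandwidth conditions $b_n\to0$ and $nb_n^d\to\infty$ are necessary and sufficient. A finite-sample bound gives the minimax rate $n^{-2s/(2s+d)}$ under finite-range dependence. It holds for every design at smoothness $s\le1$, and for every design with finite Fisher information at smoothness $s\le2$. The dependence term of the bound is sharp under polynomial mixing.

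**Keywords.** Compact Riemannian manifolds; conditional Fréchet mean; ergodic curve processes; local linear regression; universal consistency.

### Highlights

- The optimality of the intrinsic local linear Fréchet curve predictor holds without distributional assumptions.
- Its empirical version is strongly consistent, with no condition beyond joint ergodicity on the time correlation of the response.

## 1 Introduction

Predicting the direction of the geomagnetic field from the trajectory of a satellite is a regression problem between two time series of spherical curves. Such data fit the usual assumptions of kernel smoothing poorly. Satellite positions cluster along orbits and may avoid whole regions, so a smooth positive design density is doubtful. The field varies slowly, and a mixing rate for it can hardly be checked. It is therefore useful to know which guarantees survive without these assumptions.

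For this problem, Ruiz-Medina and Torres-Signes [17] adapt the weighted Fréchet mean approach of Petersen and Müller [16], computing local linear weights from geodesic distances alone. Their optimality theorem [17, Proposition 2] concerns the population weights. It states that the weighted Fréchet function approximates the conditional Fréchet function to second order in the bandwidth. It assumes smooth densities, positive curvature, Lipschitz paths, and concentration around a common mean curve. Consistency of the empirical predictor is posed as an open problem in [17, Section 8.1].

Later work on local Fréchet regression also relies on regular designs. Im and Jeon [8] treat Riemannian regressors with weights built in the tangent space. They obtain the distance rate $n^{-2/(d+4)}$, pointwise and, up to a logarithm, uniformly, for independent data with smooth densities. Im and Kurisu [9] prove pointwise minimax bounds for independent Euclidean regressors with positive density. Chouaf and Liu [4] study local constant fits to manifold-valued curves on a lattice, under polynomial mixing and convex support. For fixed designs see also Schötz [18]. Regression of scalar responses on the distance appears in [2, 3].

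For independent Euclidean data, distribution-free consistency goes back to Stone [19], and the exact bandwidth conditions for kernel averages to Devroye and Krzyżak [5]. Local linear weights are harder, since they are signed and can be arbitrarily large. Stone trims them, and Kohler [10] constrains the fitted coefficients. Under ergodicity alone, no regression estimator is universally consistent (Nobel [15]). Positive results assume, for example, a Lipschitz regression function [22] or martingale difference errors [12].

This paper proves three results for the predictor of [17], without trimming or regularization.

1. Its asymptotic optimality holds in mean square for every distribution. The second-order rate needs only finite Fisher information of the design, whose density may vanish (Proposition 1).
2. Its empirical version is strongly consistent under ergodicity and a nonsingularity condition on the regressor alone (Proposition 2). This solves the open problem of [17].
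3. Its risk satisfies a finite-sample bound that yields minimax rates and has a sharp dependence term (Propositions 3 and 4).

The main difficulty is that the space of fitted functions changes with the point of prediction. The usual trace bound on leverages is therefore unavailable, and a geometric inequality (Lemma 1) takes its place.

The paper is organized as follows. Section 2 proves that inequality, and Section 3 defines the predictor and lists the assumptions. Sections 4, 5 and 6 treat optimality, consistency and finite-sample performance. Section 7 contains final comments, and Appendix A an empirical process bound.

## 2 Affine functions of the geodesic distance

Let $\mathcal M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. Its geodesic distance $d_{\mathcal M}$ is rescaled so that the diameter is one. Balls $B(x,r)$ are closed. The letter $C$ denotes constants depending only on $\mathcal M$ and on the kernel constant $\kappa$ of Section 3.1.

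Two consequences of compactness are used. First, $\operatorname{vol}B(x,r)\asymp\min(r,1)^d$. Hence, for $0<\epsilon\le1$, a ball of radius $r$ contains at most $(C/\epsilon)^d$ points that are $\epsilon r$-separated, and is covered by that many balls of radius $\epsilon r$. Second, there is $\Lambda<\infty$ such that every $\exp_o$ is $\Lambda$-Lipschitz on the unit ball of $\mathcal T_o\mathcal M$.

Write
$$V_x=\{a+c\,d_{\mathcal M}(x,\cdot):a,c\in\mathbb R\},\qquad \bar h=\max\{-1,\min(h,1)\}.$$
For a finite Borel measure $\nu$ on $\mathcal M$ and $\delta\ge0$, define
$$\Phi_\nu(x,\delta)=\sup\Big\{\bar h(x)^2:\ h\in V_x,\ \int\bar h^2\,d\nu\le\delta\Big\}.$$
With bounded coefficients $a,c$, this supremum would be upper semicontinuous. Thus $\Phi_\nu$ is Borel.

**Lemma 1.** *For every $\nu$ and $\delta$,*
$$\int\Phi_\nu(x,\delta)\,\nu(dx)\le C\delta. \tag{1}$$
*The same bound holds if $\bar h$ is replaced by $h$ throughout the definition of $\Phi_\nu$.*

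**Remark 1.** Covering numbers alone cannot give (1). Consider $k$ points with distances $\rho(x_i,x_j)=2^{\max(i,j)}$ for $i\ne j$, and masses $8^{-j}$. This space embeds in the line with distortion two. The function $h_i=1-2^{-i}\rho(x_i,\cdot)$ satisfies $h_i(x_i)=1$ and $\int h_i^2d\nu\le2\cdot8^{-i}$. For small $\delta$, the left side of (1) is therefore at least $k\delta/2$. The proof below uses geodesic cones, in the spirit of Stone's cone argument [19].

**Proof.** Dividing $\nu$ and $\delta$ by the total mass, assume $\nu(\mathcal M)=1$. Call $h\in V_x$ admissible if $\int\bar h^2d\nu\le\delta$. By compactness, there is a ball $B(o,r)$ of smallest radius among those of mass at least $1/2$. Put $|z|=d_{\mathcal M}(o,z)$.

*Points with $|x|\le4r$.* Partition $B(o,4r)$ into at most $C$ Borel sets of diameter at most $r/3$. Let $A$ be one of positive mass, let $x\in A$, and let $h=a+c\,d_{\mathcal M}(x,\cdot)$ be admissible. Multiplying $h$ by a scalar of modulus at most one, we may assume $0\le a\le1$ without changing $\bar h(x)^2$.

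Suppose $a^2>8\delta$. By Markov's inequality, $\{|h|\le a/2\}$ has mass greater than $1/2$. Hence $c<0$, and this set lies in $B(x,3a/(2|c|))$. Minimality of $r$ gives $|c|r\le3a/2$. Thus $h\ge a/2$ on $A$, and $a^2\nu(A)\le4\delta$. In all cases,
$$\Phi_\nu(x,\delta)\le8\delta+4\delta/\nu(A),$$
so $A$ contributes at most $12\delta$ to (1).

*A partition of the remaining points.* We split $\{|z|>4r\}$ into at most $C$ Borel sets $A$ such that
$$\big|d_{\mathcal M}(x,z)-|x|\big|\ge|z|/2\qquad\text{for all }x,z\in A. \tag{2}$$
Cover the unit sphere of $\mathcal T_o\mathcal M$ by at most $C$ closed sets $\Sigma$ of diameter at most $1/(8\Lambda)$. The closed cones $\{z:z=\exp_o(|z|v)\text{ for some }v\in\Sigma\}$ cover $\mathcal M$. Two points in one cone satisfy
$$d_{\mathcal M}(x,z)\le\big||x|-|z|\big|+\tfrac18\min(|x|,|z|).$$
Make the cones disjoint, and split each according to $\lfloor\log_{9/8}|z|\rfloor$ modulo $13$. Since $(9/8)^{12}>4$, two points in one piece fall under one of three cases.

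- If $|z|\le|x|$, then $d_{\mathcal M}(x,z)\le|x|-7|z|/8$.
- If $|x|<|z|\le9|x|/8$, then $d_{\mathcal M}(x,z)\le|x|/4$.
- If $|z|\ge4|x|$, then $d_{\mathcal M}(x,z)-|x|\ge|z|-2|x|$.

Each case gives (2).

*The contribution of a piece.* Let $x\in A$, and let $h\in V_x$ be admissible with slope $c$. Some $w\in B(o,r)$ has $\bar h(w)^2\le2\delta$. For $z\in A$, inequality (2) and $r<|z|/4$ give $|h(z)-h(w)|\ge|c||z|/4$. Therefore
$$\int_A\min(1,c^2|z|^2)\,\nu(dz)\le16\int_A\big(|\bar h(z)|+|\bar h(w)|\big)^2\nu(dz)\le96\delta .$$
Let $c_A\in[0,\infty]$ be the supremum of $|c|$ over all $x\in A$ and all admissible $h\in V_x$. By monotone convergence, the last bound holds with $c_A$ in place of $c$. Since $|h(x)|\le|h(w)|+2c_A|x|$,
$$\Phi_\nu(x,\delta)\le4\delta+8\min(1,c_A^2|x|^2).$$
Its integral over $A$ is at most $772\delta$, which proves (1).

For the untruncated version, apply (1) to the functions $\tau h$ at level $\tau^2\delta$. Then divide by $\tau^2$ and let $\tau\downarrow0$. ∎

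## 3 Background and assumptions

Let $\{(X_i,Y_i),\ i\in\mathbb Z\}$ be a strictly stationary sequence of pairs of continuous curves from $\mathbb T=[0,1]$ to $\mathcal M$. Denote by $P_t$ the law of $(X_0(t),Y_0(t))$, by $\mu_t$ its first marginal, and by $P_{n,t}$ the empirical law of observations $1,\dots,n$ at $t$. Put
$$\ell_\omega(y)=d_{\mathcal M}^2(y,\omega),\qquad M_t(x,\omega)=E[\ell_\omega(Y_0(t))\mid X_0(t)=x].$$
We compute $M_t$ from a disintegration of $dt\,P_t$, so it is jointly measurable. The loss takes values in $[0,1]$ and is $2$-Lipschitz in each argument.

Bandwidths $b>0$ are always at most half the injectivity radius. Given a kernel $K$, write $K_x(z)=K(d_{\mathcal M}(x,z)/b)$. For a probability measure $\Pi$ on $\mathcal M^2$ and a bounded function $u$ of the response, set
$$T_\Pi u(x)=\int K_x(z)\,\frac{\theta_2-\theta_1d_{\mathcal M}(x,z)}{\theta_0\theta_2-\theta_1^2}\,u(y)\,\Pi(dz,dy),\qquad \theta_j=\int K_x(z)\,d_{\mathcal M}^j(x,z)\,d\Pi .$$
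If the denominator vanishes, use the kernel-weighted mean of $u$, or zero when $\theta_0=0$. In every case $T_\Pi$ is linear, and $T_\Pi u(x)=g(x)$ for a minimizer $g\in V_x$ of
$$\int K_x(z)\{u(y)-g(z)\}^2\,\Pi(dz,dy).$$
We call $g$ the fit of $u$ at $x$.

The population and empirical weighted Fréchet functions of [17, Section 5.2] are
$$M_{t,b}(x,\omega)=T_{P_t}\ell_\omega(x),\qquad \widehat M_{t,b}(x,\omega)=T_{P_{n,t}}\ell_\omega(x).$$
The *intrinsic local linear Fréchet curve predictor* maps a curve $x(\cdot)$ to $t\mapsto\widehat m_t(x(t))$, where $\widehat m_t(x)$ is any measurable minimizer of $\widehat M_{t,b}(x,\cdot)$. Its excess risk is
$$\mathcal R(\widehat m)=\int_{\mathbb T}\int\Big\{M_t(x,\widehat m_t(x))-\min_\omega M_t(x,\omega)\Big\}\,\mu_t(dx)\,dt .$$
This is its mean integrated squared geodesic error on an independent pair of curves, minus the least error achievable by predicting $Y(t)$ from $X(t)$. We also consider
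$$\mathcal E_{n,b}=\int_{\mathbb T}\int\min\Big\{1,\sup_\omega|\widehat M_{t,b}(x,\omega)-M_t(x,\omega)|^2\Big\}\,\mu_t(dx)\,dt .$$
The minimizing property of $\widehat m$ and the Cauchy–Schwarz inequality give
$$\mathcal R(\widehat m)\le2\,\mathcal E_{n,b}^{1/2}. \tag{3}$$

### 3.1 Assumptions

The following condition on the kernel is assumed throughout.

**(i)** $K$ is Borel, and $\kappa1_{[0,\kappa]}\le K\le1_{[0,1]}$ for some $\kappa\in(0,1]$.

**Remark 2.** The kernels in [17] are described as zonal functions, but its optimality theorem requires the diameter of their support to tend to zero. Condition (i) specifies such kernels, with $b$ bounding the radius of the support. Eigenfunction kernels of full support are not considered here.

Consistency uses two further conditions.

**(ii)** The process $\{(X_i,Y_i)\}$ is ergodic.

**(iii)** For almost every $t$, $\inf_{q\ge1}\sigma_t(q)=0$. Here $\sigma_t(q)$ is the expected mass of the singular part, with respect to $\mu_t$, of the conditional law of $X_0(t)$ given $X_{-q}(t),X_{-2q}(t),\dots$

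**Remark 3.** Condition (iii) does not involve the response. It holds if the regressor is absolutely regular ($\beta$-mixing) at any rate, since singular mass is bounded by total variation distance. It holds if $\mu_t$ is purely atomic. It also holds if the conditional law given the past has a density with respect to volume. The last case includes non-mixing regressors, such as quasi-periodic orbits perturbed by independent absolutely continuous noise.

The last two conditions are used only for rates.

**(iv)** Let $s\in(0,2]$ and $L\ge0$. For almost every $t$, there is a Borel set $S_t$ of full $\mu_t$-measure with the following property. Let $G$ be $M_t(\cdot,\omega)$ or $\{M_t(\cdot,\omega)-M_t(\cdot,\omega')\}/d_{\mathcal M}(\omega,\omega')$, for any $\omega\ne\omega'$. For every $x\in S_t$, some $v\in\mathcal T_x\mathcal M$ with $|v|\le L$ satisfies
$$|G(z)-G(x)-\langle v,\log_xz\rangle|\le L\,d_{\mathcal M}^s(x,z),\qquad z\in S_t\cap B(x,b).$$
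If $s\le1$, we require $v=0$, allow any $\mu_t$, and set $\iota_t=\mu_t$ and $I=1$. If $s>1$, we require that $\mu_t$ has a density $f_t$ with $\sqrt{f_t}\in H^1(\mathcal M)$, and that the measure $\iota_t=(f_t+|\nabla\sqrt{f_t}|^2)\operatorname{vol}$ has mass at most $I$.

**(v)** For some $\lambda\in(0,1]$, and for $\mu_t(dx)dt$-almost every $(t,x)$, a point $m_t(x)$ satisfies
$$M_t(x,\omega)-M_t(x,m_t(x))\ge\lambda\,d^2_{\mathcal M}(\omega,m_t(x)),\qquad\omega\in\mathcal M .$$

**Remark 4.** The expansion in (iv) holds when the conditional density of the response is uniformly $s$-Hölder in $x$. The design condition is finiteness of the Fisher information. Every density with bounded Hessian satisfies it, even if it vanishes, because $|\nabla f|^2\le2f\sup\|\nabla^2f\|$. Condition (v) is the usual quadratic growth condition [8, 16]. It holds when each $Y_0(t)$ is supported in a sufficiently small ball.

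The proofs work at a fixed $t$, which is then omitted, so that $X_i$ stands for $X_i(t)$. For each $b$, partition $\mathcal M$ into the Voronoi cells $Q$ of a maximal $\kappa b/2$-separated set. Discard the cells of $\mu$-measure zero, and let $Q^+$ be the closed $b$-neighborhood of $Q$. There are at most $Cb^{-d}$ cells, and
$$\sum_Q1_{Q^+}\le C,\qquad \kappa1_Q\le K_x\le1_{Q^+}\quad(x\in Q). \tag{4}$$
We write $\Phi_Q$ for $\Phi_\nu$ with $\nu=\mu|_Q$.

## 4 Asymptotic optimality of intrinsic local linear Fréchet curve prediction

Functions of the distance cannot reproduce a linear trend. The next lemma shows that they are nearly orthogonal to it.

**Lemma 2.** *Assume the design condition in (iv) for $s>1$. If $g$ is a bounded Borel function of $d_{\mathcal M}(x,\cdot)$ and $v\in\mathcal T_x\mathcal M$, then*
$$\Big|\int K_x\,g\,\langle v,\log_x\cdot\rangle\,d\mu\Big|\le C|v|\,b^2\,\iota(B(x,b))^{1/2}\Big(\int K_xg^2d\mu\Big)^{1/2}.$$

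**Proof.** In normal coordinates $w$ on $B(x,b)$, write $\mu=\varphi(w)^2dw$ with $\varphi\ge0$, and put $\check\varphi(w)=\varphi(-w)$. Since $K_xg$ is even, the integral equals
$$\frac12\int K_x\,g\,\langle v,w\rangle(\varphi+\check\varphi)(\varphi-\check\varphi)\,dw .$$
Its modulus is at most $|v|b\,(\int K_xg^2d\mu)^{1/2}\|\varphi-\check\varphi\|_2$. The functions $\varphi$ and $\check\varphi$ have the same mean on the Euclidean ball, so the Poincaré inequality gives $\|\varphi-\check\varphi\|_2\le Cb\|\nabla\varphi\|_2$. The metric and its Jacobian are smooth and uniformly nondegenerate in these coordinates. Hence $\|\nabla\varphi\|_2^2\le C\iota(B(x,b))$. ∎

The following result extends Proposition 2 of [17].

**Proposition 1.** *Let*
$$\mathcal A_b=\int_{\mathbb T}\int\sup_\omega|M_{t,b}(x,\omega)-M_t(x,\omega)|^2\,\mu_t(dx)\,dt .$$

*(a) For every distribution of the curves, $\mathcal A_b\to0$ as $b\to0$. Consequently, the excess risk of the population predictor tends to zero.*

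*(b) Under (iv), $\mathcal A_b\le C\,IL^2b^{2s}$.*

**Proof.** (a) The map $x\mapsto M(x,\cdot)$ belongs to $L^2(\mu;\mathcal C(\mathcal M))$, in which Lipschitz maps are dense. Given $\eta>0$, choose a map $G$ with Lipschitz constant $L_G$ such that
$$\varrho(x):=\sup_\omega|M(x,\omega)-G(x,\omega)|\quad\text{satisfies}\quad\int\varrho^2d\mu\le\eta. \tag{5}$$
Let $x\in Q$, let $g$ be the population fit of $\ell_\omega$ at $x$, and put $h=g-G(x,\omega)\in V_x$. The normal equations give
$$\int K_xh^2d\mu=\int K_x(z)h(z)\{M(z,\omega)-G(x,\omega)\}\,\mu(dz).$$
By the Cauchy–Schwarz inequality and (4),
$$\kappa\int_Qh^2d\mu\le\int_{Q^+}(\varrho+L_Gb)^2d\mu .$$
The right side depends on neither $x\in Q$ nor $\omega$. Moreover, $|M_b(x,\omega)-M(x,\omega)|\le|h(x)|+\varrho(x)$. Apply the untruncated form of Lemma 1 in each cell and sum:
$$\int\sup_\omega|M_b-M|^2d\mu\le C(\eta+L_G^2b^2).$$
The left side therefore tends to zero. Taking $G=0$ and $\eta=1$ bounds it by $C$ for all $t$ and $b$, so dominated convergence applies in $t$. The claim on the excess risk follows as in (3).

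(b) Take $h=g-M(x,\omega)$ instead. In the normal equations, expand $M(z,\omega)-M(x,\omega)$ by (iv), and bound the linear term by Lemma 2. Since $\mu\le\iota$ and $b\le1$,
$$\int K_xh^2d\mu\le CL^2b^{2s}\,\iota(B(x,b))\le CL^2b^{2s}\,\iota(Q^+). \tag{6}$$
Lemma 1 and (4) conclude the proof. ∎

**Remark 5.** The pointwise statement of [17] also follows from (6). Suppose that $f$ is positive and $C^1$ near $x$, and that the expansion in (iv) holds at $x$ with $s=2$. The left side of (6) is then at least a constant times $b^dh(x)^2$, while $\iota(B(x,b))=O(b^d)$. Hence the error at $x$ is $O(b^2)$, uniformly in $\omega$.

**Remark 6.** Some design condition is needed for $s>1$. Let $\gamma$ be a unit-speed geodesic, and put equal masses at $x_0=\gamma(0)$, $x_1=\gamma(\epsilon)$ and $x_2=\gamma(-2\epsilon)$, where $2\epsilon\le\kappa b$. With $w_j=K_{x_0}(x_j)$, the weighted residuals of the fit at $x_0$ are proportional to $(1,-2,1)$. Therefore
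$$M(x_0,\omega)-M_b(x_0,\omega)=\frac{M(x_0,\omega)-2M(x_1,\omega)+M(x_2,\omega)}{1+4w_0/w_1+w_0/w_2}. \tag{7}$$
For $2\epsilon=\kappa b$, this is of exact order $b$ when $M(\cdot,\omega)$ is smooth with nonzero derivative along $\gamma$ at $x_0$. A related limitation at boundary kinks is shown in [3].

## 5 Strong consistency from time-correlated curve data

For $h\in V_x$ and a function $e(z,y)$ with $|e|\le1$, define
$$\psi_{h,e}(z,y)=K_x(z)\{2\bar h(z)e(z,y)-\bar h(z)^2\},\qquad\|h\|_x^2=\int K_x\bar h^2d\mu .$$
Note that $|\psi_{h,e}|\le3K_x$. The next lemma reduces the unbounded fit to these bounded functions.

**Lemma 3.** *Suppose that $u(y)=a+e(z,y)+r(z)$ at all sample points with $z\in B(x,b)$, where $a$ is a constant and $|e|\le1$. If $g$ is the empirical fit of $u$ at $x$ and $h=g-a$, then*
$$P_n\psi_{h,e}+P_n(K_xr^2)\ge0 .$$

**Proof.** The normal equations give $P_n\{K_xh(e+r-h)\}=0$. Since $2hr\le h^2+r^2$, we obtain $P_n\{K_x(2he-h^2+r^2)\}\ge0$. Finally, $2he-h^2=e^2-(h-e)^2$ does not decrease when $h$ is replaced by $\bar h$. ∎

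The following lemma is the reason why (iii) need not involve the response. Its entropy bound is a version of Massey's directed information inequality [14].

**Lemma 4.** *Let $\{(X_i,J_i)\}$ be stationary, with $X_i\in\mathcal M$ and $J_i$ in a finite set $F$. Almost surely, the conditional law of $X_0$ given $(X_i,J_i)_{i<0}$ is absolutely continuous with respect to its conditional law given $(X_i)_{i<0}$.*

**Proof.** Let $\xi_k$ be the conditional law of $X_0$ given $X_{<0}$ and $J_{-k},\dots,J_{-1}$, for $0\le k\le\infty$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. The sequence
$$a_k=E\,\mathrm{KL}(\xi_k\|\xi_0)=\mathsf I(X_0;J_{-k},\dots,J_{-1}\mid X_{<0})$$
is nondecreasing. Put $\mathbf J=(J_0,\dots,J_{n-1})$. For $1\le k\le n$, stationarity gives
$$a_k\le\mathsf I(X_k;\mathbf J\mid X_{<k})=\mathsf H(\mathbf J\mid X_{<k})-\mathsf H(\mathbf J\mid X_{\le k}).$$
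Summing yields $\sum_{k\le n}a_k\le n\log|F|$ for all $n$. Hence $a_k\le\log|F|$ for all $k$.

By martingale convergence, $\xi_k\to\xi_\infty$ weakly, almost surely. Lower semicontinuity of relative entropy and Fatou's lemma give $E\,\mathrm{KL}(\xi_\infty\|\xi_0)\le\log|F|$. Finite relative entropy implies absolute continuity. ∎

We can now solve the consistency problem of [17].

**Proposition 2.** *Assume (i)–(iii). If $b_n\to0$ and $nb_n^d\to\infty$, then*
$$\mathcal E_{n,b_n}\to0\quad\text{and}\quad\mathcal R(\widehat m)\to0\qquad\text{almost surely}.$$
*More generally, $\max_{b\in\mathcal B_n}\mathcal E_{n,b}\to0$ almost surely for any deterministic finite sets $\mathcal B_n$ with*
$$\max\mathcal B_n\to0,\qquad n(\min\mathcal B_n)^d\to\infty,\qquad\log|\mathcal B_n|=o(n).$$
*Conversely, if a deterministic sequence $b_n$ gives $\mathcal E_{n,b_n}\to0$ in probability for every i.i.d. curve process, then $b_n\to0$ and $nb_n^d\to\infty$.*

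**Remark 7.** By compactness, $\mathcal R(\widehat m)\to0$ implies that the distance from $\widehat m_t(x)$ to the set of conditional Fréchet means tends to zero in $L^2(\mu_t(dx)dt)$. Step 1 below follows Györfi's idea [7] of applying an ergodic theorem to conditional densities.

**Proof.** By Fubini's theorem and bounded convergence, it suffices to treat the inner integral of $\mathcal E_{n,b}$ at a fixed $t$ satisfying (iii).

*Step 1. Averaged conditional laws.* Fix $\eta\in(0,1)$ and $q$ with $\sigma(q)\le\eta$. Choose a finite set $F\subset\mathcal M$ and a Borel map $j:\mathcal M\to F$ with $d_{\mathcal M}(y,j(y))\le\eta$. Let $Z_i'=(X_i,j(Y_i))$ have law $P'$, and let $\pi_i$ be its conditional law given $Z'_{i-q},Z'_{i-2q},\dots$

Decompose $\pi_i$ with respect to the product of $\mu$ and counting measure on $F$. Let $p_i$ be the density and $\varsigma_i$ the singular mass. Lebesgue decompositions on a Polish space can be chosen measurably, so $\{(p_i,\varsigma_i)\}$ is stationary and ergodic.

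Let $A$ be a $\mu$-null set, depending measurably on $X_{-q},X_{-2q},\dots$, that carries the singular part appearing in (iii). Lemma 4, applied to $\{Z'_{qi}\}$, shows that $\pi_0$ is absolutely continuous outside $A\times F$. Therefore
$$E\varsigma_0=E\pi_0(A\times F)=\Pr(X_0\in A)=\sigma(q).$$
Averages of an integrable stationary ergodic sequence in a separable Banach space converge almost surely in norm to the mean [11, Section 4.2]. Apply this to $p_i$ in $L^1$, and to $\varsigma_i$. Since $E\pi_0=P'$, the measure with density $Ep_0$ differs from $P'$ by a positive measure of mass $\sigma(q)$. With $\bar\pi_n=n^{-1}\sum_{i\le n}\pi_i$, we conclude that, in variation norm,
$$\limsup_n\|\bar\pi_n-P'\|\le2\eta\quad\text{almost surely}. \tag{8}$$

*Step 2. A local uniform law.* Put $e_\omega(z,y)=\ell_\omega(y)-M(z,\omega)$, and define
$$\Delta(x)=\sup_{h\in V_x,\ \omega}(P_n-P)\psi_{h,e_\omega}\ge0,\qquad U_{n,b}=\sum_Q\frac1{\mu(Q)}\int_Q\Delta\,d\mu .$$
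We claim that
$$\max_{b\in\mathcal B_n}U_{n,b}\to0\quad\text{almost surely}. \tag{9}$$

Under any probability measure on $\mathbb R$, the monotone functions into $[-1,1]$ are covered by $N_\eta$ brackets of $L^1$-width at most $\eta$, where $N_\eta$ depends only on $\eta$ [21, Theorem 2.7.5]. Their endpoints may be taken in $[-1,1]$. For $x\in Q$, apply this to the law of $d_{\mathcal M}(x,\cdot)$ under the normalized measure $K_x\mu$. If $\bar h$ lies in the bracket $[h^-,h^+]$, set
$$\chi(z,y)=K_x(z)\big\{2h^-(z)\,e_{j(\omega)}(z,j(y))-h^-(z)^2+4(h^+-h^-)(z)+12\eta\big\}.$$
We have $|e_\omega(z,y)-e_{j(\omega)}(z,j(y))|\le6\eta$, and $2\bar he-\bar h^2$ is $4$-Lipschitz in $\bar h$. Hence
$$\psi_{h,e_\omega}\le\chi,\qquad P\chi\le P\psi_{h,e_\omega}+32\eta\,\mu(Q^+),\qquad|\chi|\le23\cdot1_{Q^+}.$$
For each $x$ there are at most $N_\eta|F|$ such functions, and they depend only on $(z,j(y))$.

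Now fix one point $x_Q$ in every cell. By (4),
$$\sum_Q\Delta(x_Q)\le\zeta_n+\max_\phi\frac1n\sum_{i=1}^n\{\phi(Z_i')-\pi_i\phi\},\qquad\zeta_n=C(\eta+\|\bar\pi_n-P'\|).$$
Here $\phi$ ranges over sums of one function $\chi$ per cell. These sums are bounded by $C$. Their number is at most $(N_\eta|F|)^{Cb^{-d}}=e^{o(n)}$, uniformly in $b\in\mathcal B_n$.

For each $\phi$, the sum over $i$ splits into $q$ martingales with bounded increments, according to the residue of $i$ modulo $q$. By Azuma's inequality, its average exceeds $\eta$ with probability at most $q\exp\{-n\eta^2/(Cq^2)\}$. Also, $\sum_Q\Delta(x_Q)\le C$. A union bound therefore gives $c>0$ such that, for large $n$,
$$E\Big(\sum_Q\Delta(x_Q)-\zeta_n-\eta\Big)_+\le Ce^{-cn},$$
uniformly in $b\in\mathcal B_n$ and in the points $x_Q$.

Integrate each $x_Q$ with respect to $\mu(\cdot\mid Q)$. Jensen's inequality gives the same bound for $E(U_{n,b}-\zeta_n-\eta)_+$. These bounds are summable over $n$ and $b\in\mathcal B_n$. By (8), $\limsup_n\max_bU_{n,b}\le C\eta$ almost surely. Since $\eta$ is arbitrary, (9) follows.

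*Step 3. The value of the fit at the center.* Take $G$ and $\varrho$ as in (5). Apply Lemma 3 with
$$u=\ell_\omega,\qquad a=G(x,\omega),\qquad e=e_\omega,\qquad r=M(\cdot,\omega)-G(x,\omega).$$
Since $P\psi_{h,e_\omega}=-\|h\|_x^2$, we obtain, for $x\in Q$,
$$\kappa\int_Q\bar h^2d\mu\le\Delta(x)+P_n\{1_{Q^+}(\varrho+L_Gb)^2\}.$$
The points with $\Delta(x)>\eta\mu(Q)$, where $Q$ is the cell of $x$, have total measure at most $U_{n,b}/\eta$. At the other points, the right side is bounded by a quantity depending only on the cell. Since $|\widehat M_b-M|\le|h(x)|+\varrho(x)$, Lemma 1 and (4) give
$$\int\min\{1,\sup_\omega|\widehat M_b-M|^2\}\,d\mu\le\frac{U_{n,b}}\eta+C\big(\eta+P_n\varrho^2+L_G^2b^2\big).$$
By (9) and Birkhoff's theorem, the upper limit of the maximum over $\mathcal B_n$ is at most $C\eta$. Letting $\eta\downarrow0$ and using (3) proves the direct statements.

*Step 4. Necessity.* Use i.i.d. constant curves. Suppose that $nb_n^d$ is bounded along a subsequence. Take $X$ uniform and $Y$ deterministic. Each window is then empty with probability bounded away from zero. On that event $\widehat M_b(x,\cdot)=0$, whereas $\sup_\omega M(x,\omega)\ge1/4$.

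Suppose instead that $b_n$ is bounded below along a subsequence. Take the design of Remark 6 with a small fixed $\epsilon$. Let $Y$ equal one point at $x_1$, and a different point at $x_0$ and $x_2$. Formula (7) holds for $\widehat M_b$ with each $w_j$ multiplied by its empirical frequency. The error at $x_0$ thus stays bounded away from zero. ∎

**Remark 8.** Condition (iii) cannot simply be deleted, for this or any other predictor. Let $\gamma:[0,D]\to\mathcal M$ be a unit-speed minimizing geodesic, and let $Y=\gamma(U)$. We have $d_{\mathcal M}(\gamma(u),\omega)\ge|u-d_{\mathcal M}(\gamma(0),\omega)|$, with equality for $\omega$ on $\gamma$. Hence
$$M(x,\omega)-\min M(x,\cdot)\ge\big(d_{\mathcal M}(\gamma(0),\omega)-E[U\mid X=x]\big)^2. \tag{10}$$
Place $X$ on $\gamma$ as well. A predictor consistent under (ii) alone would then give a weakly consistent regression estimate for all stationary ergodic processes in $[0,1]^2$. Nobel [15] proved that no such estimate exists.

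## 6 Finite-sample performance

Write $Z_i(t)=(X_i(t),Y_i(t))$, and let
$$\beta(q)=\sup_tE\sup_A\big|\Pr\big(Z_0(t)\in A\mid Z_i(t),\ i\le-q\big)-P_t(A)\big|.$$
This is at most the usual absolute regularity coefficient of the curve process.

**Proposition 3.** *Assume (i), (iv) and $Lb\le1$, and put*
$$\Gamma=IL^2b^{2s}+\min_{q\ge1}\Big\{\frac q{nb^d}+\beta(q)\Big\}.$$
*Then $E\,\mathcal E_{n,b}\le C\Gamma$ for every $n$. If (v) also holds, then*
$$\lambda\,E\int_{\mathbb T}\int d_{\mathcal M}^2(\widehat m_t(x),m_t(x))\,\mu_t(dx)\,dt\ \le\ E\,\mathcal R(\widehat m)\ \le\ C\Gamma/\lambda .$$

**Remark 9.** Under finite-range dependence, $b\asymp n^{-1/(2s+d)}$ gives the rate $n^{-2s/(2s+d)}$. This rate is minimax. To see it, take a uniform design and $U\in\{0,D\}$ in (10), with $D$ small and an $s$-Hölder success probability. Conditions (iv) and (v) hold. The problem then contains Bernoulli regression in a chart, whose minimax integrated squared error is of this order [20]. Under geometric mixing, Proposition 3 gives the rate $(\log n/n)^{2s/(2s+d)}$.

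**Proof.** Fix $t$ and $q$.

*Step 1. Reduction to an offset process.* Let $x\in Q\cap S_t$. Let $\mathcal U$ be either the class $\{\ell_\omega/4:\omega\in\mathcal M\}$ or, under (v), one of the classes
$$\mathcal U_j=\Big\{\frac{\ell_\omega-\ell_{m(x)}}{8\rho_j}:\ \omega\in B(m(x),\rho_j)\Big\},\qquad\rho_j=2^{-j}\lambda^{-1/2},\quad j\ge0 .$$
Each class is bounded by $1/4$ and has uniform-norm covering numbers at most $(C/\epsilon)^d$. Put $u^*(z)=E[u(Y)\mid X=z]$ and
$$D_{\mathcal U}(x)=\min\Big\{1,\sup_{u\in\mathcal U}|T_{P_n}u(x)-u^*(x)|^2\Big\}.$$
By (iv), on $S_t\cap B(x,b)$,
$$u^*(z)=u^*(x)+\langle v,\log_xz\rangle+r(z),\qquad|v|\le L/4,\quad|r|\le Lb^s .$$
Apply Lemma 3 with $a=u^*(x)$ and
$$e(z,y)=u(y)-u^*(z)+\langle v,\log_xz\rangle. \tag{11}$$
Let $\mathcal F$ be the class of all functions (11) with $u\in\mathcal U$ and $|v|\le1/(4b)$. On $B(x,b)\times\mathcal M$, it is bounded by one and has covering numbers at most $(C/\epsilon)^{2d}$.

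The function $\bar h$ depends only on the distance to $x$. Lemma 2, or $v=0$ when $s\le1$, therefore gives
$$P\psi_{h,e}\le-\tfrac34\|h\|_x^2+CL^2b^4\iota(Q^+).$$
Together with Lemma 3, this yields
$$\tfrac14\|h\|_x^2\le W_x+CL^2b^{2s}\{P_n1_{Q^+}+\iota(Q^+)\}, \tag{12}$$
where
$$W_x=\sup_{h\in V_x,\ e\in\mathcal F}\big\{(P_n-P)\psi_{h,e}-\tfrac12\|h\|_x^2\big\}.$$

*Step 2. Coupling.* Berbee's lemma [1] provides a copy of a Polish-valued variable that is independent of a given $\sigma$-field. The copy differs from the variable with probability equal to their absolute regularity coefficient. Apply it successively along each residue class modulo $q$. This gives variables $Z_i^*=(X_i^*,Y_i^*)$ of law $P$, independent within each class, with $\Pr(Z_i^*\ne Z_i)\le\beta(q)$. Then
$$nW_x\le W_x^*+3\sum_{i=1}^n1\{Z_i\ne Z_i^*\}\{1_{Q^+}(X_i)+1_{Q^+}(X_i^*)\},$$
where $W_x^*$ is the sum over the $q$ classes of the suprema in Lemma 5 of Appendix A. That lemma and Minkowski's inequality give $E(W_x^*)^2\le Cq^2$.

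Since $h(x)=T_{P_n}u(x)-u^*(x)$, inequalities (4) and (12) imply
$$D_{\mathcal U}(x)\le\Phi_Q(x,\ A_Q+CW_x^*/n).$$
Here $A_Q$ collects the coupling term and the last term of (12). It depends on neither $x$ nor $\mathcal U$, and (4) gives
$$\sum_QEA_Q\le C\{IL^2b^{2s}+\beta(q)\}.$$

*Step 3. A common tail bound.* Consider the least integer $k\ge0$ with $2CW_x^*\le2^kq$. By Chebyshev's inequality, it takes the value $k$ with probability at most $C4^{-k}$. Monotonicity of $\Phi_Q(x,\cdot)$ thus gives $\Pr(D_{\mathcal U}(x)\ge\tau)\le\Psi_x(\tau)$, where
$$\Psi_x(\tau)=\Pr\big(\Phi_Q(x,2A_Q)\ge\tau\big)+C\sum_{k\ge0}4^{-k}\,1\{\Phi_Q(x,2^kq/n)\ge\tau\}.$$
This function is nonincreasing and does not depend on $\mathcal U$. By Lemma 1, for the optimal $q$,
$$\int\!\!\int_0^\infty\Psi_x(\tau)\,d\tau\,\mu(dx)\le C\sum_Q(EA_Q+q/n)\le C\Gamma. \tag{13}$$
Taking $\mathcal U=\{\ell_\omega/4\}$ and integrating in $t$ proves the first claim.

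*Step 4. The excess risk.* Let $\varepsilon(x)=M(x,\widehat m(x))-M(x,m(x))\in[0,1]$, and suppose that $4^{-j-1}<\varepsilon(x)\le4^{-j}$. By (v), the function $u=(\ell_{\widehat m(x)}-\ell_{m(x)})/(8\rho_j)$ belongs to $\mathcal U_j$. The definition of $\widehat m$ gives $T_{P_n}u(x)\le0$, while $u^*(x)>2^{-j}\sqrt\lambda/32$. Hence $D_{\mathcal U_j}(x)\ge\lambda4^{-j}/1024$. It follows that
$$E\varepsilon(x)\le\sum_{j\ge0}4^{-j}\,\Psi_x(\lambda4^{-j}/1024)\le\frac C\lambda\int_0^\infty\Psi_x(\tau)\,d\tau .$$
Now use (13) and integrate in $t$. The remaining inequality is (v). ∎

If $\beta(q)\le q^{-\alpha}$ and $nb^d\ge1$, the second term of $\Gamma$ is at most $3(nb^d)^{-\alpha/(1+\alpha)}$. Under the hypotheses of Proposition 3, no predictor can improve this order.

**Proposition 4.** *Let $\alpha>0$ and $nb^d\ge1$. For every predictor $\widetilde m$ based on $n$ observations, there is a stationary process satisfying (iv) at bandwidth $b$ with $s=1$ and $L=0$, (v) with $\lambda=1$, and $\beta(k)\le k^{-\alpha}$ for all $k$, such that*
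$$E\,\mathcal R(\widetilde m)\ge c\,(nb^d)^{-\alpha/(1+\alpha)}.$$
*Here $c>0$ depends only on $\mathcal M$ and $\alpha$.*

**Proof.** Use constant curves. Choose $x_0,\dots,x_N$ at mutual distances greater than $b$, with $N\ge b^{-d}/C$. Put
$$q=\lceil(nb^d)^{1/(1+\alpha)}\rceil\le n,\qquad p=c_1q^{-\alpha}.$$
Let $\mu$ give mass $1-p$ to $x_0$ and mass $p/N$ to each other point. Let $X_i$ be the stationary Markov chain that is redrawn from $\mu$ with probability $1/q$ at each step, and otherwise stays in place.

Fix $y_0,y_1$ at distance one. For $\vartheta\in\{0,1\}^{N+1}$, set $Y_i=y_{\vartheta_j}$ when $X_i=x_j$. Conditions (iv) and (v) hold as stated. For small $c_1$,
$$\beta(k)\le2p\,e^{-k/q}\le k^{-\alpha}.$$
For $j\ge1$ and small $c_1$, the sample visits $x_j$ with probability at most
$$(1+n/q)\,p/N\le2c_1/(Nb^d)\le1/2 .$$
Draw $\vartheta$ uniformly. If $x_j$ is not visited, the prediction there is independent of $\vartheta_j$. Its average loss is then at least $1/4$, because $\ell_\omega(y_0)+\ell_\omega(y_1)\ge1/2$. The average excess risk is thus at least $p/8$, and the same bound holds for some $\vartheta$. ∎

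## 7 Final comments

### 7.1 Contribution and open problems

The density, curvature, path regularity and concentration assumptions of [17] have been removed from the optimality of the intrinsic local linear Fréchet curve predictor. Optimality has also been extended from the population weights to the predictor computed from data. Proposition 1(a) and the direct part of Proposition 2 use only compactness of the response space, so they hold for responses in any compact metric space.

The errors considered here are integrated over the design, whereas [8, 9] give pointwise or uniform bounds under stronger design assumptions. As in [17], optimality refers to predicting $Y(t)$ from $X(t)$. Conditioning on the whole regressor curve is not addressed.

### 7.2 Bandwidth selection

Proposition 2 is uniform over $\mathcal B_n$. Any data-driven choice from such a grid, including cross-validation, therefore preserves strong consistency. In Proposition 3, the factor $b^{-d}$ only counts the cells of positive mass. It can be replaced by any bound, uniform in $t$, on the number of balls of radius $b$ needed to cover the support of $\mu_t$. For $s\le1$, the rate is thus governed by the dimension of the set visited by the regressor.

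### 7.3 The role of time correlation

Beyond joint ergodicity, consistency restricts only the time correlation of the regressor. The finite-sample bound involves the joint process through $\beta(q)$. Proposition 4 shows that this bound is sharp when smoothness is assumed only within distance $b$. The minimax rate over a fixed global Hölder class under polynomial mixing is not determined here.

## Appendix A. An offset empirical process bound

The next lemma combines the offset device of [13] with localized envelopes, as in [6].

**Lemma 5.** *Fix $x$ and $b$. Let $\mathcal F$ be a class of Borel functions from $B(x,b)\times\mathcal M$ to $[-1,1]$, with uniform-norm covering numbers at most $(C/\epsilon)^{2d}$ for $0<\epsilon\le1$. If $Z_1,\dots,Z_k$ are independent with law $P$, then*
$$S=\sup_{h\in V_x,\ e\in\mathcal F}\ \sum_{i=1}^k\Big\{\psi_{h,e}(Z_i)-P\psi_{h,e}-\tfrac12\|h\|_x^2\Big\}$$
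*satisfies $S\ge0$ and $ES^2\le C$.*

**Proof.** Taking $h=0$ shows that $S\ge0$. All suprema can be taken over countable dense subclasses. For $j\ge0$, put
$$\mathcal H_j=\{h\in V_x:k\|h\|_x^2\le2^j\},\qquad H_j=\sup_{h\in\mathcal H_j}|\bar h| .$$

We bound $H_j$ by Auerbach's maximal determinant argument. In the compact set $\mathcal H_j\cap\{\|h\|_\infty\le R\}$, choose $h_1,h_2$ whose coefficient determinant has maximal modulus. By Cramer's rule, every member of this set is a combination of $h_1,h_2$ with coefficients in $[-1,1]$. Thus $|\bar h|\le|\bar h_1|+|\bar h_2|$. Letting $R\to\infty$ gives
$$k\int K_xH_j^2\,d\mu\le4\cdot2^j .$$
The class $\{\psi_{h,e}:h\in\mathcal H_j,\ e\in\mathcal F\}$ therefore has an envelope $F_j=3K_xH_j\le3$ with $kPF_j^2\le36\cdot2^j$.

The class $\{K_x\bar h:h\in V_x\}$ is VC-subgraph with an absolute bound on its index [21, Lemmas 2.6.15 and 2.6.18]. Moreover, for $h,h'\in\mathcal H_j$,
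$$|\psi_{h,e}-\psi_{h',e'}|\le4K_x|\bar h-\bar h'|+2K_xH_j\|e-e'\|_\infty .$$
By [21, Theorem 2.6.7], under any probability measure our class has $L^2$ covering numbers at most $(C/\epsilon)^C$ at radius $\epsilon\|F_j\|_2$.

Let $T_j$ be the supremum of $|\sum_i\{\psi(Z_i)-P\psi\}|$ over this class. Under this entropy bound, the maximal inequality [21, Theorem 2.14.1] gives the first inequality in
$$ET_j^6\le C\,E\Big(\sum_{i=1}^kF_j(Z_i)^2\Big)^3\le C\,8^j .$$
The second follows by expanding the cube.

On $\mathcal H_j\setminus\mathcal H_{j-1}$, the offset $k\|h\|_x^2/2$ exceeds $2^{j-2}$. Consequently,
$$ES^2\le ET_0^2+\sum_{j\ge1}E(T_j-2^{j-2})_+^2\le C+\sum_{j\ge1}\frac{ET_j^6}{2^{4(j-2)}}\le C.\qquad∎$$
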